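# Square-Root Compression of the Rank Condition in Unary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unary program minimizes a linear function of $d$ variables under convex constraints and the condition that an affine symmetric matrix $U(z)$ has the form $vv^T$. We show that, once $U(z)\succeq0$ is imposed, the rank condition can be moved to a random compression $S^TU(z)S$ of order about $\sqrt d$, whatever the size and structure of $U$. For almost every $S$ with $\lfloor2\sqrt{d+1}\rfloor$ columns, a positive semidefinite $U(z)$ is unary exactly when its compression is. In general this number cannot be lowered by more than one. With high probability, $O(\varepsilon^{-2}\sqrt d\log^4(2d/\varepsilon))$ Gaussian columns preserve the trace-norm distance from the unary matrices up to a factor $1\pm\varepsilon$, simultaneously for all $z$ with $U(z)\succeq0$. This yields a convergent outer approximation algorithm. When the trace is bounded by one, it reaches unarity tolerance $\delta$, with high probability, after $(C/\delta)^{O(\sqrt d\log^4 2d)}$ convex subproblems. For constraints given by a separation oracle, no deterministic method improves this exponent by more than the logarithmic factor.

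**Key words:** Unary programs, Rank constraints, Spectrahedra, Random compression, Outer approximation

## 1. Introduction

Let $\mathcal S_n$ be the space of real symmetric matrices of order $n$, and write

$$\mathcal U_n=\{vv^T:v\in\mathbb R^n\}$$

for its unary elements. Given $U(z)=U^0+\sum_{i=1}^dz_iU^i$ with $U^i\in\mathcal S_n$, a vector $h\in\mathbb R^d$ and a compact convex set $P\subset\mathbb R^d$, consider

$$\min\{h^Tz:\ z\in P,\ U(z)\in\mathcal U_n\}.\tag{1.1}$$

For a polytope $P$, this is the unary program of Ramana (1993) and Horst and Raber (1998). It includes bounded all-quadratic optimization.

Horst and Raber obtained convergent algorithms by partitioning $\mathbb R^d$ around infeasible vertices. They attributed the weak performance on all-quadratic problems mainly to the size of $d$, and they asked for new characterizations of the unarity of $U(z)$. Later work provides cuts from outer-product-free sets (Bienstock et al., 2020) and algebraic algorithms for generic data (Naldi, 2018; Johnston et al., 2023). For arbitrary data, the two evident spaces in which to branch are those of $z$ and of $v$, of dimensions $d$ and $n$.

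We prove that about $\sqrt d$ branching variables always suffice, and that they can be chosen without looking at the data. For $Y\succeq0$, let $\tau_r(Y)$ be the sum of all but the $r$ largest eigenvalues. Thus $\tau_0(Y)=\operatorname{tr}Y$, and $\tau_1(Y)$ is the trace-norm distance from $Y$ to $\mathcal U_n$. The latter bounds the second largest eigenvalue, which is used in the stopping rule of Horst and Raber.

Our first result is exact. For almost every $S\in\mathbb R^{n\times k}$ with $k\ge\lfloor2\sqrt{d+1}\rfloor$,

$$U(z)\in\mathcal U_n\iff U(z)\succeq0\ \text{ and }\ S^TU(z)S\in\mathcal U_k\qquad\text{for all }z.\tag{1.2}$$

The bound on $k$ is best possible when $d+1$ is a square, and within one of best possible otherwise.

Algorithms stop at a tolerance, and (1.2) says nothing about nearly unary matrices. Our main result covers them. Let $r\le\sqrt{d+1}$, and let $S$ be a normalized Gaussian matrix with $k$ of order $\varepsilon^{-2}(r+1)\sqrt d\log^4(2d/\varepsilon)$. Then, with high probability,

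$$(1-\varepsilon)\tau_r(U(z))\le\tau_r(S^TU(z)S)\le(1+\varepsilon)\tau_r(U(z))\quad\text{whenever }U(z)\succeq0.\tag{1.3}$$

There is no additive error, no dependence on $n$, and no genericity or conditioning assumption on the $U^i$. Semidefiniteness is essential: without it, even an exact test of unarity can require $d$ columns.

The closest earlier results that we know come from randomized linear algebra. For one matrix, (1.3) follows from the projection-cost preserving sketches of Cohen et al. (2015). A union bound over a net of parameters costs a number of columns at least proportional to $d$. Stark and Harrow (2016) compress finite semidefinite families with additive error, and Kressner and Lam (2024) study a common sketch for parameter-dependent matrices. Amsel et al. (2025) obtain a square-root saving in a different task, the learning of one matrix from matrix-vector products. Square roots also occur in Macaulay's bound (see Green, 1989), which limits the dimension of the exactly unary locus, and in the rank bound of Pataki (1998), which involves the number of constraints.

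Section 2 collects the tools, and Section 3 proves (1.2). Section 4 constructs small families of subspaces which capture the large eigenvalues of every semidefinite $U(z)$. Section 5 derives (1.3) from them. Section 6 gives the algorithm with upper and lower complexity bounds, and Section 7 concludes.

## 2. Preliminaries

Throughout, $W\subset\mathcal S_n$ is a linear subspace of dimension at most $D$, where $D\ge1$, and $W_+$ is the set of its positive semidefinite elements. For (1.1), take $W=\operatorname{span}\{U^0,\dots,U^d\}$ and $D=d+1$.

The letters $C,c$ denote positive absolute constants which may change from line to line, and $0<\varepsilon<1$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a subspace $H$, let $\Pi_H$ be the orthogonal projector onto $H^\perp$. For a matrix $V$, put $\Pi_V=\Pi_{\operatorname{range}V}$.

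We use that eigenvalues are monotone in the semidefinite order, that they do not increase when $Y\succeq0$ is replaced by $\Pi_HY\Pi_H$, and that

$$\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}\qquad(A,B\succeq0);\tag{2.1}$$

see Bhatia (1997).

A *Gaussian compression* is an $n\times k$ matrix with independent $N(0,1/k)$ entries. For $Y\succeq0$, put

$$\mathcal M_r(Y)=\{Y-X:\ 0\preceq X\preceq Y,\ \operatorname{rank}X\le r\}.$$

We call $S$ *$(r,\varepsilon)$-faithful* for $W$ if

$$|\operatorname{tr}(S^TMS)-\operatorname{tr}M|\le\varepsilon\operatorname{tr}M\qquad\text{for all }Y\in W_+,\ M\in\mathcal M_r(Y).\tag{2.2}$$

LEMMA 2.1. *For $Y\succeq0$ and every $S$,*

$$\tau_r(S^TYS)=\min\{\operatorname{tr}(S^TMS):M\in\mathcal M_r(Y)\}.$$

*Hence (2.2) implies $|\tau_j(S^TYS)-\tau_j(Y)|\le\varepsilon\tau_j(Y)$ for all $Y\in W_+$ and $0\le j\le r$.*

*Proof.* If $0\preceq X\preceq Y$ and $\operatorname{rank}X\le r$, then $\operatorname{tr}(S^TXS)$ is at most the sum of the $r$ largest eigenvalues of $S^TYS$. Equality holds for $X=Y^{1/2}OY^{1/2}$, where $O$ projects onto $r$ leading eigenvectors of $Y^{1/2}SS^TY^{1/2}$. For the last assertion, compare with the case $S=I$ and use $\mathcal M_j(Y)\subset\mathcal M_r(Y)$. □

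LEMMA 2.2 (Sudakov). *Let $T\subset\mathbb R^N$ be bounded, and let $g$ be standard Gaussian. Every $\eta$-separated subset of $T$ has at most $\exp\bigl(C\eta^{-2}\,\mathbb E\sup_{t\in T}(g^Tt)^2\bigr)$ elements.*

*Proof.* See Vershynin (2018: ch. 7). □

Let $\mathcal N(\mathcal A,t)$ be the number of spectral-norm balls of radius $t$ needed to cover $\mathcal A$.

LEMMA 2.3 (Krahmer, Mendelson and Rauhut). *Let $\mathcal A$ be a set of $n\times n$ matrices of Frobenius norm one, and put $\gamma=\int_0^1\sqrt{\log\mathcal N(\mathcal A,t)}\,dt$. If $k\ge C\varepsilon^{-2}(1+\gamma^2)$, then a Gaussian compression satisfies*

$$\sup_{A\in\mathcal A}\bigl|\|AS\|_F^2-1\bigr|\le\varepsilon$$

*with probability at least $1-2e^{-c\varepsilon^2k}$.*

*Proof.* Apply Theorem 3.1 of Krahmer et al. (2014) to the matrices $k^{-1/2}I_k\otimes A$. Their Frobenius norms equal one, and their spectral norms are at most $k^{-1/2}$. Their $\gamma_2$-functional is at most $C\gamma/\sqrt k$ by Dudley's bound. □

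For $n\ge2$, call a set *$p$-parametric* if it is contained in the union of at most $n^{C(p+1)}$ images of rational maps in $p$ real variables, each with numerators and a common denominator of degree at most $n^C$.

On matrices of a fixed rank $s$, the Moore–Penrose inverse is rational of degree at most $2s$ (Decell, 1965). Splitting according to rank therefore shows that, for data of size at most $n^C$, the property survives two operations: passing from a matrix to the projector onto its range, and passing from a solvable linear system to its least-norm solution. We perform only a bounded number of these operations, so the constants remain absolute.

LEMMA 2.4. *Let $b$ be an absolute constant. A $p$-parametric subset of $[-1,1]^N$, where $N\le n^C$, can be divided into at most $n^{C(p+1)}$ parts of diameter at most $n^{-b}$.*

*Proof.* Consider one of the maps $(f_1/q,\dots,f_N/q)$, and put $m=\lceil Nn^b\rceil$. The signs of $q$ and of the polynomials $mf_i-jq$, for integers $|j|\le m$, determine each coordinate to within $1/m$. A family of $s$ polynomials of degree at most $\Delta$ in $p$ variables has at most $(Cs\Delta)^p$ sign patterns (Pollack and Roy, 1993). □

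## 3. An exact characterization of unarity

We first determine how large a matrix space must be for its semidefinite elements of rank at most two to reach a set of directions of positive measure.

LEMMA 3.1. *Let $W'\subset\mathcal S_m$ be a subspace, $m\ge2$. If the ranges of the matrices in $W'_+$ of rank at most two cover a set of positive measure in $\mathbb R^m$, then $\dim W'\ge m^2/4$.*

*Proof.* If $\sigma\ne0$ lies in such a range, then a positive multiple of the matrix can be written as $\sigma\sigma^T+xx^T$. By semialgebraic selection and generic smoothness of semialgebraic maps (Bochnak et al., 1998), there is a smooth map $x(\sigma)$ on a nonempty open set such that

$$Z(\sigma)=\sigma\sigma^T+x(\sigma)x(\sigma)^T\in W'.$$

If $x(\sigma)$ is always a multiple of $\sigma$, then $W'=\mathcal S_m$ and we are done. Otherwise, fix a point at which $\sigma$ and $x=x(\sigma)$ are independent. Let $N=\{\sigma,x\}^\perp$, let $q=m-2$, and let $\Pi$ project onto $N$. All derivatives of $Z$ belong to $W'$. We estimate the kernel and the image of $Y\mapsto\Pi Y\Pi$ on $W'$.

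For $\beta\in N$, the first derivative in direction $\beta$ is

$$Z_\beta=\beta\sigma^T+\sigma\beta^T+yx^T+xy^T,\qquad y=x'(\sigma)\beta.$$

Both $Z$ and $Z_\beta$ lie in the kernel. Choose $w$ with $w^T\sigma=1$ and $w^Tx=0$. Then $\Pi Z_\beta w=\beta$, whereas $\Pi Zw=0$ and $Z\ne0$. So the kernel has dimension at least $q+1$.

With $A=\Pi x'(\sigma)|_N$, the second derivative satisfies

$$\Pi Z_{\beta\beta}\Pi=2(\beta\beta^T+A\beta\beta^TA^T).$$

The image therefore contains the range of the operator $X\mapsto X+AXA^T$ on symmetric matrices over $N$. If $\alpha_1,\dots,\alpha_q$ are the eigenvalues of $A$, this operator has the eigenvalues $1+\alpha_j\alpha_l$, $j\le l$.

Since $A$ is real, $\mathrm i$ and $-\mathrm i$ have the same multiplicity $p\le q/2$. They account for $p(p+1)$ zero eigenvalues of the operator. On the other $q-2p$ indices, the relation $\alpha_j\alpha_l=-1$ defines a bipartite graph. Hence the number of zero eigenvalues is at most

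$$p(p+1)+(q/2-p)^2\le q^2/4+q/2.$$

The operator acts on a space of dimension $q(q+1)/2$, so its rank is at least $q^2/4$. Thus $\dim W'\ge q+1+q^2/4=m^2/4$. □

THEOREM 3.1. *Let $k\ge\lfloor2\sqrt D\rfloor$. For almost every $S\in\mathbb R^{n\times k}$, every $Y\in W_+$ with $S^TYS\in\mathcal U_k$ is unary. In particular, (1.2) holds.*

*Proof.* Suppose that the semialgebraic set of exceptional $S$ has positive measure, and put $m=k+1$. For an exceptional $S$, take $Y\in W_+$ with $\operatorname{rank}(Y^{1/2}S)\le1<\operatorname{rank}Y$.

For almost every $g$, the vector $Y^{1/2}g$ lies outside the range of $Y^{1/2}S$. With $G=(S,g)$, the matrix $G^TYG$ then has rank at most two, and all vectors in its kernel have last coordinate zero. Its range therefore contains the last unit vector.

Thus, for a standard Gaussian $G\in\mathbb R^{n\times m}$, the last unit vector lies with positive probability in the range of a positive semidefinite element of $G^TWG$ of rank at most two. By rotation invariance, the same holds for every nonzero vector. By Fubini's theorem, some $G^TWG$ satisfies the hypothesis of Lemma 3.1. Hence $D\ge(k+1)^2/4$, contrary to the choice of $k$. □

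PROPOSITION 3.1.

(i) *There is a space $W$ of dimension at most $D$ for which no $S$ with $k<2\lfloor\sqrt D\rfloor$ has the property in Theorem 3.1.*

(ii) *If $W_+$ is replaced by $W$, then $k\ge D-1$ can be necessary.*

*Proof.* (i) Let $s=\lfloor\sqrt D\rfloor$, and let $J$ be multiplication by $\mathrm i$ on $\mathbb C^s=\mathbb R^{2s}$. The symmetric matrices commuting with $J$ form a space $W$ of dimension $s^2$. If $k<2s$, choose $v\ne0$ with $S^Tv=0$. Then $vv^T+(Jv)(Jv)^T\in W_+$ has rank two and a unary compression.

(ii) Let $n=D$ and $W=\{e_1u^T+ue_1^T:u\in\mathbb R^n\}$. If $k\le D-2$, choose $u\ne0$ with $u\perp e_1$ and $S^Tu=0$. The matrix $e_1e_1^T+e_1u^T+ue_1^T$ is not unary, but its compression is. □

The trace-one sections of these spaces give the same examples for affine mappings in at most $D-1$ variables.

## 4. Small families of dominant subspaces

The square root in the main theorem comes from the following observation. If $vv^T\preceq Z\in W$, then

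$$(g^Tv)^2\le g^TZg=\operatorname{tr}Z+\operatorname{tr}\bigl((gg^T-I)Z\bigr).$$

In the last term only the projection of $gg^T-I$ onto $W$ matters. For Gaussian $g$, this projection has norm of order at most $\sqrt D$. We apply this to several eigenvectors at once.

LEMMA 4.1. *Let $\rho,L$ be positive integers. There is a family of at most $\exp\bigl(CL\rho\sqrt{D\log(e\rho)}\bigr)$ subspaces of $\mathbb R^n$, each of dimension at most $\rho L$, with the following property. If $Z\in W_+$ satisfies $\|Z\|_F\le2^L$ and*

$$\sum_i\min\{\lambda_i(Z),1\}\le\rho,\tag{4.1}$$

*then $\|\Pi_HZ\Pi_H\|\le2$ for some member $H$.*

*Proof.* By (4.1), at most $\rho$ eigenvalues exceed one.

Suppose first that $\rho>\sqrt D$. Take a maximal $1$-separated subset of the matrices in question, in the Frobenius norm. It has at most $(1+2^{L+1})^D\le\exp(CL\rho\sqrt D)$ elements. For each element, take the span of its eigenvectors with eigenvalues above one. This family has the required property.

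Now let $\rho\le\sqrt D$. Write $(Z-I)_+$ for the positive part of $Z-I$, and put $\psi(Z)=\|(Z-I)_+\|_F$. We describe a step which halves an upper bound on $\psi$.

Consider all $Z\in W_+$ with (4.1) and $\psi(Z)\le a$. Let $\nu_1\ge\dots\ge\nu_\rho$ be the positive eigenvalues of $Z-I$, padded with zeros. Let $V(Z)$ be the $n\times\rho$ matrix with columns $\nu_iw_i$, where the $w_i$ are corresponding orthonormal eigenvectors and padded columns are zero. With $m=\max\{1,a/\sqrt\rho\}$, we have

$$\operatorname{tr}Z\le\rho+a\sqrt\rho\le2m\rho,\qquad\|Z\|_F\le\sqrt\rho+a\le2m\sqrt\rho.$$

Moreover, $\nu_i\le a/\sqrt i$, and $\nu\mapsto\nu/\sqrt{1+\nu}$ is increasing. Hence $\nu_i/\sqrt{1+\nu_i}\le a/\sqrt{im}$.

Let $g_1,\dots,g_\rho$ be independent standard Gaussian vectors. Since $Z\succeq0$, we have $(1+\nu_i)(w_i^Tg_i)^2\le g_i^TZg_i$ whenever $\nu_i>0$. The Cauchy–Schwarz inequality and $\sum_{i\le\rho}i^{-1/2}\le2\sqrt\rho$ give

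$$\Bigl(\sum_i\nu_iw_i^Tg_i\Bigr)^2\le\frac{2a^2\sqrt\rho}{m}\sum_ii^{-1/2}g_i^TZg_i\le\frac{2a^2\sqrt\rho}{m}\bigl(2\sqrt\rho\operatorname{tr}Z+\|Z\|_F\|\Xi\|_F\bigr).$$

Here $\Xi$ is the orthogonal projection of $\sum_ii^{-1/2}(g_ig_i^T-I)$ onto $W$. For symmetric $E$, the variance of $g_i^TEg_i$ is $2\|E\|_F^2$. Summing over an orthonormal basis of $W$ gives $\mathbb E\|\Xi\|_F^2\le2D\log(e\rho)$. Therefore

$$\mathbb E\sup_Z\Bigl(\sum_i\nu_iw_i^Tg_i\Bigr)^2\le a^2\Bigl(8\rho^2+4\rho\sqrt{2D\log(e\rho)}\Bigr).$$

By Lemma 2.2, a maximal $a/2$-separated subset of the matrices $V(Z)$ has at most $\exp\bigl(C\rho\sqrt{D\log(e\rho)}\bigr)$ elements. Given $Z$, choose an element $V'$ within distance $a/2$ of $V(Z)$, and put $\Pi=\Pi_{V'}$. Since $\Pi Z\Pi-I\preceq\Pi(Z-I)_+\Pi$,

$$\psi(\Pi Z\Pi)\le\|\Pi(Z-I)_+\|_F=\|\Pi V(Z)\|_F\le a/2.$$

The matrix $\Pi Z\Pi$ still satisfies (4.1). It belongs to $\Pi W\Pi$, which has dimension at most $D$ and depends only on $V'$. We can therefore repeat the step inside the range of $\Pi$. Starting from $a=2^L$, we reach $\psi\le1$ after $L$ steps. Take $H$ to be the sum of the $L$ mutually orthogonal ranges removed. □

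Lemma 4.1 charges for the ratio between the largest eigenvalue and the target level, and this ratio is unbounded on $W_+$. The next two lemmas reduce it to a power of $n$. The first is a quantitative relative of the hyperplane restriction theorem of Green (1989).

For the rest of this section, assume that $n\ge\max\{D,2\}$ and $0\le r\le\sqrt D$. Put $\ell=\lceil8\sqrt D\rceil$, and let $G$ be uniformly distributed on $\{-1,1\}^{n\times\ell}$.

LEMMA 4.2. *For every subspace $W'\subset\mathcal S_n$ of dimension at most $D$, with probability at least $1/2$,*

$$\|E\|_F\le4D\sqrt n\,\|EG\|_F\qquad\text{for all }E\in W'.$$

*Proof.* Let $\pi$ be the failure probability, and draw independent sign vectors $b_1,\dots,b_{\ell+2}$. Consider a pair $i<j$ for which the other $\ell$ vectors give a failure. Depending only on those vectors, choose $E_{ij}\in W'$ with

$$\|E_{ij}\|_F=1,\qquad\|E_{ij}b_l\|<\frac1{4D\sqrt n}\quad(l\ne i,j).$$

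Conditionally on them, $\xi=b_i^TE_{ij}b_j$ has $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le9$. By the Paley–Zygmund inequality, $|\xi|\ge1/2$ with probability at least $1/16$. Call the pair *marked* in this case.

Suppose that $D+1$ pairs are marked. Form the square matrix with entries $b_s^TE_{ij}b_t$, where $(i,j)$ and $(s,t)$ run through these pairs. Its diagonal entries have modulus at least $1/2$. By the symmetry of $E_{ij}$, its other entries have modulus below $1/(4D)$. It is therefore nonsingular, although its rank is at most $\dim W'\le D$.

So at most $D$ pairs are ever marked. Taking expectations gives $\frac\pi{16}\binom{\ell+2}2\le D$, whence $\pi\le1/2$. □

The following proof uses the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). Treating a few approximate kernel vectors as parameters is suggested by the kernel method of Goubin and Courtois (2000).

LEMMA 4.3. *Let $p=r(r+\ell)$. To each $G$ one can assign a $p$-parametric set $\mathcal V(G)$ of $n\times r$ matrices with the following property. For each $Y\in W_+$ with $\tau_r(Y)=1$, with probability at least $1/2$, some $\hat V\in\mathcal V(G)$ satisfies*

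$$\operatorname{tr}(\Pi_{\hat V}Y\Pi_{\hat V})\le26n^6.\tag{4.2}$$

*Proof.* For $r=0$, take the empty matrix. Let $r\ge1$, and choose a set $J$ of $r$ indices maximizing $\det Y_{JJ}$. This determinant is positive. Let $I_J$ consist of the corresponding columns of $I$, and put

$$R=Y_{JJ}^{-1/2},\qquad Q=I_JR,\qquad V=YQ,\qquad\Omega=I-QV^T.$$

Then $Q^TYQ=I$, and $Y\Omega=Y-VV^T\succeq0$ is the Schur complement, padded with zeros. We claim that

$$\|\Omega\|\le2n,\qquad\operatorname{tr}(Y-VV^T)\le n^2.\tag{4.3}$$

The $r$-th compound matrix of $Y$ is positive semidefinite, so no minor of order $r$ exceeds $\det Y_{JJ}$ in modulus. By Cramer's rule, all entries of $QV^T$ have modulus at most one. This gives the first bound.

For the second, let $s_j>0$ be a diagonal entry of $Y-VV^T$, and let $A$ be the principal submatrix of $Y$ on $J\cup\{j\}$. By the choice of $J$, the number $1/s_j$ is the largest diagonal entry of $A^{-1}$. Hence $s_j\le(r+1)\lambda_{\min}(A)$. Interlacing gives $\lambda_{\min}(A)\le\tau_r(Y)=1$, and $r+1\le n$. This proves (4.3).

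Put $T=V^TG$ and $B=G-QT=\Omega G$. Apply Lemma 4.2 to $\Omega^TW\Omega$, which does not depend on $G$. With probability at least $1/2$, every $Y'\in W$ satisfies

$$|\operatorname{tr}(\Omega^TY'\Omega)|\le4Dn\|\Omega^TY'B\|_F\le8n^3\|Y'B\|_F.\tag{4.4}$$

Assume this, and consider the convex quadratic problem

$$\min\bigl\{\varphi(Y')=\|Y'B\|_F^2+\|Y'Q\|_F^2-\operatorname{tr}Y':\ Y'\in W,\ Q^TY'Q=I\bigr\}.\tag{4.5}$$

For feasible $Y'$, expansion of $\Omega^TY'\Omega$ and (4.4) give

$$\varphi(Y')=\|Y'B\|_F^2+\|Y'Q-V\|_F^2-\operatorname{tr}(\Omega^TY'\Omega)\ge\|Y'Q-V\|_F^2-16n^6.$$

The matrix $Y$ is feasible. By (4.3) and $\ell\le9n$,

$$\varphi(Y)\le\|(Y-VV^T)G\|_F^2\le n^5\ell\le9n^6.$$

Thus (4.5) has a minimizer $\hat Y$, and for every minimizer the matrix $\hat V=\hat YQ$ satisfies $\|\hat V-V\|_F^2\le25n^6$. Consequently

$$\operatorname{tr}(\Pi_{\hat V}Y\Pi_{\hat V})\le\operatorname{tr}(Y-VV^T)+\|\Pi_{\hat V}V\|_F^2\le26n^6.$$

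Finally, for fixed $W$ and $G$, Problem (4.5) depends on $Y$ only through $J$, $R$ and $T$. There are at most $n^r$ choices of $J$, and $(R,T)$ has $p$ entries. The Lagrange conditions form a linear system of size at most $D+r^2\le2n$, whose coefficients have degree at most four in $(R,T)$. Let $\mathcal V(G)$ consist of the matrices $\hat YQ$ given by the least-norm solutions of all solvable systems of this form. This set is $p$-parametric. □

## 5. Compressions which preserve the distance from unarity

Keep the assumptions made before Lemma 4.2. Say that $G$ *serves* $Y\in W_+$ if $\tau_r(Y)=1$ and (4.2) holds for some $\hat V\in\mathcal V(G)$. Put

$$\mathcal A(G)=\bigl\{(M/\operatorname{tr}M)^{1/2}:\ M\in\mathcal M_r(Y),\ G\text{ serves }Y\bigr\}.$$

Here $\operatorname{tr}M\ge1$ by Lemma 2.1.

PROPOSITION 5.1. *For every $G$ and $1/n\le u\le1$,*

$$\log\mathcal N(\mathcal A(G),11u)\le C(r+u^{-2})\sqrt D\log^2n.$$

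*Proof.* Let $A\in\mathcal A(G)$ arise from $Y$, and let $\hat V$ satisfy (4.2). Put $Z=\Pi_{\hat V}Y\Pi_{\hat V}$. Note that $A^2\preceq Y$ and $p\le10r\sqrt D$.

STEP 1: *A finite list of matrix spaces.* As $\hat V$ varies, the orthogonal projectors of $\mathcal S_n$ onto the spaces $\Pi_{\hat V}W\Pi_{\hat V}$ form a $p$-parametric set. By Lemma 2.4, a list of at most $n^{C(p+1)}$ of them approximates all of them to within $n^{-13}$.

Since $\|Z\|_F\le26n^6$, one of the listed spaces $W_1$ contains a matrix $Z_1$ with $\|Z-Z_1\|_F\le1/(2n)$. Then $Z'=Z_1+I/(2n)$ belongs to $W_1+\mathbb RI$, and

$$Z\preceq Z'\preceq Z+I/n,\qquad\tau_r(Z')\le2.$$

STEP 2: *A finite list of subspaces.* Put $\rho=r+\lceil2u^{-2}\rceil$. The matrix $Z'/u^2$ satisfies (4.1) and has Frobenius norm at most $n^C$. Apply Lemma 4.1, with $L\le C\log n$, to each space $W_1+\mathbb RI$. Altogether we obtain at most $\exp(C\rho\sqrt D\log^2n)$ subspaces, each of dimension at most $C\rho\log n$. For one of them, say $H$, we have $x^TZ'x\le2u^2\|x\|^2$ for all $x\perp H$.

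Let the columns of $F$ be those of $\hat V$ followed by a fixed basis of $H$. Their number $f$ is at most $C\rho\log n$. Let $\Gamma$ project onto the range of $F$. If $\Gamma x=0$, then

$$\|Ax\|^2\le x^TYx=x^TZx\le2u^2\|x\|^2.$$

Hence $\|A(I-\Gamma)\|\le\sqrt2u$ and $\|A-\Gamma A\Gamma\|\le2\sqrt2u$. Also,

$$\Gamma A^2\Gamma-(\Gamma A\Gamma)^2=\Gamma A(I-\Gamma)A\Gamma$$

has norm at most $2u^2$. By (2.1),

$$\|A-(\Gamma A^2\Gamma)^{1/2}\|\le3\sqrt2u\le5u.\tag{5.1}$$

STEP 3: *Counting the remaining parameters.* Fix $H$. The matrix $\Gamma A^2\Gamma$ can be written as $FNF^T$ with $N\in\mathbb R^{f\times f}$. Since $A^2$ is an element of $W$ minus a positive semidefinite matrix of rank at most $r$, it can also be written as

$$\Gamma Y'\Gamma-FN_1N_1^TF^T,\qquad Y'\in W,\quad N_1\in\mathbb R^{f\times r}.$$

Use the first form if $f\le\sqrt D$, and the second otherwise. In either case we need at most $2f\sqrt D$ parameters besides those of $\hat V$.

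The entries of $\Gamma A^2\Gamma$ lie in $[-1,1]$. Lemma 2.4 therefore divides these matrices into at most $\exp(C\rho\sqrt D\log^2n)$ parts of diameter at most $n^{-2}\le u^2$. By (2.1) and (5.1), the matrices $A$ belonging to one part differ by at most $11u$. Multiplying by the number of choices of $H$ completes the proof. □

PROPOSITION 5.2. *Let $n>D$ and $0\le r\le\sqrt D$. If $k\ge C\varepsilon^{-2}(r+1)\sqrt D\log^4n$, then a Gaussian compression is $(r,\varepsilon)$-faithful for $W$ with probability at least $1-4e^{-c\varepsilon^2k}$.*

*Proof.* Replacing $D$ by $D+1$, we may assume that $I\in W$. Fix $G$. For $t\ge11/n$, bound $\mathcal N(\mathcal A(G),t)$ by Proposition 5.1. For smaller $t$, use the volume bound $(3/t)^{n^2}$. The integral in Lemma 2.3 then satisfies

$$\gamma\le CD^{1/4}(\sqrt r+\log n)\log n.$$

So, except with probability $2e^{-c\varepsilon^2k}$, inequality (2.2) holds for all $Y$ served by $G$.

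Suppose that $S$ is not faithful, and that $M=Y-X$ violates (2.2). The violation persists when $Y$ is replaced by $Y+tI$ with small $t>0$. Since $n>r$, we may thus assume after scaling that $\tau_r(Y)=1$. By Lemma 4.3, at least half of all $G$ serve this $Y$. Averaging over $G$ shows that the probability of such an $S$ is at most $4e^{-c\varepsilon^2k}$. □

It remains to remove the dependence on $n$.

THEOREM 5.1. *Let $W\subset\mathcal S_n$ have dimension at most $D$, with $n$ arbitrary. Let $0\le r\le\sqrt D$, $0<\varepsilon<1$ and*

$$k\ge C\varepsilon^{-2}(r+1)\sqrt D\,\log^4(2D/\varepsilon).\tag{5.2}$$

*With probability at least $1-Ce^{-c\varepsilon^2k}$, a Gaussian compression $S\in\mathbb R^{n\times k}$ is $(r,\varepsilon)$-faithful for $W$. In that event,*

$$(1-\varepsilon)\tau_j(Y)\le\tau_j(S^TYS)\le(1+\varepsilon)\tau_j(Y)\qquad\text{for all }Y\in W_+,\ 0\le j\le r.$$

*Proof.* With a sufficiently large constant, (5.2) implies the hypothesis of Proposition 5.2 for order $k^8$ and accuracy $\varepsilon/2$. If $n\le k^8$, pad the matrices with zeros to order $k^8$. This proves the assertion, even with $\varepsilon/2$.

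Otherwise, put $n_0=n$ and $n_j=\lceil\sqrt{n_{j-1}}\rceil$, and stop at the first $s$ with $n_s\le k^8$. Then $n_s\ge k^4$. Take independent Gaussian compressions $S_j\in\mathbb R^{n_{j-1}\times n_j}$, $1\le j\le s$, and $S^{(s)}\in\mathbb R^{n_s\times k}$. Define backwards

$$T_j=\Bigl(\frac k{n_j}(S^{(j)})^TS^{(j)}\Bigr)^{-1/2},\qquad S^{(j-1)}=S_jS^{(j)}T_j.$$

The matrix $\sqrt{k/n_j}\,S^{(j)}T_j$ has orthonormal columns and is independent of $S_j$. Hence every $S^{(j-1)}$ is a Gaussian compression. In particular, we may take

$$S=S^{(0)}=S_1\cdots S_sS^{(s)}T_s\cdots T_1.$$

Let $W_0=W$, $W_j=S_j^TW_{j-1}S_j$ and $\varepsilon_j=n_j^{-1/4}$. We control the three kinds of factors separately.

- We have $(r+1)\sqrt D\le k\le n_j^{1/4}$ and $n_{j-1}\le n_j^2$, and $k$ is large. By Proposition 5.2, $S_j$ is $(r,\varepsilon_j)$-faithful for $W_{j-1}$, except with probability $4e^{-c\sqrt{n_j}}$.
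- The singular values of a standard Gaussian $N\times k$ matrix, $N\ge k$, are within $\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). So those of $T_j^{-1}$ are within $2\varepsilon_j$ of one, except with probability $2e^{-\sqrt{n_j}/2}$.
- By the first paragraph, $S^{(s)}$ is $(r,\varepsilon/2)$-faithful for $W_s$, except with probability $4e^{-c\varepsilon^2k}$.

Compression preserves the relations $0\preceq X\preceq Y$ and $\operatorname{rank}X\le r$, so the distortion factors multiply. Since $\sum_j\varepsilon_j\le C/k$, their product lies between $1-\varepsilon$ and $1+\varepsilon$. The exceptional probabilities sum to at most $Ce^{-c\varepsilon^2k}$. The last assertion follows from Lemma 2.1. □

REMARK 5.1. For $r\ge1$, a faithful matrix has the property in Theorem 3.1. By Proposition 3.1, the factor $\sqrt D$ in (5.2) is therefore necessary, even if $S$ is chosen with full knowledge of $W$.

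## 6. A convergent outer approximation algorithm

Put $P_+=\{z\in P:U(z)\succeq0\}$ and $\tilde U(z)=S^TU(z)S$. If (1.2) holds, Problem (1.1) is equivalent to

$$\min\{h^Tz:\ z\in P_+,\ x\in\mathbb R^k,\ \tilde U(z)\succeq xx^T,\ \operatorname{tr}\tilde U(z)\le\|x\|^2\}.\tag{6.1}$$

Only the last constraint is nonconvex, and its nonlinear part involves $k$ variables. We treat it by the classical secant relaxation of Falk and Soland (1969). For a cube $Q=y+[-a,a]^k$, consider

$$\mu(Q)=\min\bigl\{h^Tz:\ z\in P_+,\ x\in Q,\ \tilde U(z)\succeq xx^T,\ \operatorname{tr}\tilde U(z)\le2y^Tx-\|y\|^2+ka^2\bigr\}.\tag{6.2}$$

This problem is convex. It is a semidefinite program when $P$ is a polytope. Every feasible point of (6.1) with $x\in Q$ is feasible for it. Conversely, by Lemma 2.1, every feasible point of (6.2) satisfies

$$\tau_1(\tilde U(z))\le\operatorname{tr}\tilde U(z)-\|x\|^2\le ka^2.\tag{6.3}$$

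ALGORITHM 1 (tolerance $\delta\ge0$)

*Initialization:* Choose $R>0$ with $\operatorname{tr}\tilde U(z)\le R^2$ on $P_+$. Set $\mathcal Q\leftarrow\{[-R,R]^k\}$.

**Repeat**

1. Solve (6.2) for each new cube in $\mathcal Q$, and discard the infeasible ones.
2. **If** $\mathcal Q=\emptyset$, **then** stop and report that (1.1) is infeasible.
3. Select $Q\in\mathcal Q$ with smallest $\mu(Q)$, and let $(z,x)$ be its solution.
4. **If** $\tau_1(U(z))\le\delta$, **then** stop and return $z$. **Else** replace $Q$ by its $2^k$ subcubes of half the edge length.

THEOREM 6.1.

(i) *A report of infeasibility is correct. A returned point satisfies $z\in P_+$ and $\tau_1(U(z))\le\delta$, and $h^Tz$ does not exceed the optimal value of (1.1).*

(ii) *If (1.2) holds and the algorithm does not stop, then every accumulation point of the selected points $z$ solves (1.1).*

(iii) *Let $S$ be $(1,1/2)$-faithful, let $\operatorname{tr}U(z)\le1$ on $P_+$, and let $0<\delta\le1$. With $R=\sqrt2$, the algorithm stops after at most $(C/\delta)^{k/2}$ subproblems.*

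By Theorems 3.1 and 5.1, a Gaussian $S$ meets the hypothesis of (ii) almost surely with $k=\lfloor2\sqrt{d+1}\rfloor$. It meets that of (iii) with high probability for a suitable $k=O(\sqrt d\log^42d)$.

*Proof.* (i) Every feasible $z$ of (1.1) has $\tilde U(z)=xx^T$ for some $x$ in the initial cube. A cube containing this $x$ is never discarded. Hence the smallest $\mu(Q)$ is always a lower bound.

(ii) There are finitely many cubes of each size, and each is selected at most once. So the selected edge lengths tend to zero. By (6.3), every accumulation point $z^*\in P_+$ has $\tilde U(z^*)\in\mathcal U_k$. It is feasible by (1.2), and optimal because the selected values are lower bounds.

(iii) Faithfulness gives $\operatorname{tr}\tilde U(z)\le3/2$ and $\tau_1(U(z))\le2\tau_1(\tilde U(z))$ on $P_+$. By (6.3), a cube is split only if $t=a\sqrt{2k}$ exceeds $\sqrt\delta$.

Such a cube meets the ball of radius $\sqrt2$ about the origin, and so lies in the ball of radius $\sqrt2+2a\sqrt k$. A ball of radius $\varrho$ in $\mathbb R^k$ has volume at most $(5\varrho/\sqrt k)^k$. Hence at most $(5+5/t)^k$ cubes of this size are split.

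There are at most $2+\log_2k$ sizes with $t\ge1$, and each contributes at most $10^k$ splits. The remaining sizes contribute at most $2(10/\sqrt\delta)^k$ in total. Each split creates $2^k$ subproblems, which gives the bound. □

The exponent in (iii) has the right order up to the logarithmic factor.

PROPOSITION 6.1. *Let $s\ge2$, and let $U$ parametrize the trace-one matrices in $\mathcal S_s$, so that $d=\binom{s+1}2-1$. Let $0<\delta\le1/4$. Consider a deterministic method which accesses $P$ through a separation oracle, and which always returns a point of $P_+$ with $\tau_1\le\delta$ or correctly reports infeasibility. In the worst case it needs at least $(2\delta)^{-(s-1)/2}$ oracle calls.*

*Proof.* Identify $z$ with $U(z)$, and take

$$P=\{Y\succeq0:\ \operatorname{tr}Y=1,\ \|Y\|\le1-2\delta\}.$$

Since $\tau_1\ge2\delta$ on $P$, the method must report infeasibility. Answer each query outside $P$ by an inequality $w^TYw\ge0$ or $w^TYw\le1-2\delta$, with $\|w\|=1$.

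Suppose that a unit vector $v$ satisfies $(w^Tv)^2\le1-2\delta$ for all $w$ used. Then the same answers are valid for $\operatorname{conv}(P\cup\{vv^T\})$, for which the report is wrong. So the sets $\{v:(w^Tv)^2>1-2\delta\}$ must cover the unit sphere. For uniform $v$, the variable $1-(w^Tv)^2$ has the beta distribution with parameters $(s-1)/2$ and $1/2$. Each of these sets therefore has normalized measure at most $(2\delta)^{(s-1)/2}$. □

## 7. Conclusion

On the semidefinite part of any affine matrix family with $d$ variables, unarity is decided by a generic compression of order $\lfloor2\sqrt{d+1}\rfloor$. At fixed relative accuracy, a Gaussian compression which is larger by a polylogarithmic factor measures the distance from unarity at all points at once. Outer approximation can therefore work in a space whose dimension is $\sqrt d$ up to logarithms.

The subproblems retain the full constraint $U(z)\succeq0$, and the gain appears when $n$ is large compared with $\sqrt d$. For the dense lifting of an all-quadratic problem, $n$ is already of order $\sqrt d$, and one may take $S=I$. We have not optimized the constants or carried out numerical tests. It remains open whether the logarithms in (5.2) can be removed, and what the best dependence on $r$ is.

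## References

Amsel, N., Avi, P., Chen, T., Duman Keles, F., Hegde, C., Musco, C., Musco, C. and Persson, D. (2025), Query efficient structured matrix learning, arXiv preprint.

Bhatia, R. (1997), *Matrix Analysis*. New York: Springer.

Bienstock, D., Chen, C. and Muñoz, G. (2020), Outer-product-free sets for polynomial optimization and oracle-based cuts, *Math. Programming* 183: 105–148.

Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*. Berlin: Springer.

Cohen, M.B., Elder, S., Musco, C., Musco, C. and Persu, M. (2015), Dimensionality reduction for $k$-means clustering and low rank approximation, *Proc. STOC 2015*.

Davidson, K.R. and Szarek, S.J. (2001), Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. 1. Amsterdam: North-Holland.

Decell, H.P. (1965), An application of the Cayley–Hamilton theorem to generalized matrix inversion, *SIAM Review* 7: 526–528.

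Falk, J.E. and Soland, R.M. (1969), An algorithm for separable nonconvex programming problems, *Management Science* 15: 550–569.

Goreinov, S.A. and Tyrtyshnikov, E.E. (2001), The maximal-volume concept in approximation by low-rank matrices, *Contemporary Mathematics* 280: 47–51.

Goubin, L. and Courtois, N. (2000), Cryptanalysis of the TTM cryptosystem, *Proc. ASIACRYPT 2000*.

Green, M. (1989), Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann, *Lecture Notes in Mathematics* 1389: 76–86.

Horst, R. and Raber, U. (1998), Convergent outer approximation algorithms for solving unary programs, *J. Global Optimization* 13: 123–149.

Johnston, N., Lovitz, B. and Vijayaraghavan, A. (2023), Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond, *Proc. FOCS 2023*.

Krahmer, F., Mendelson, S. and Rauhut, H. (2014), Suprema of chaos processes and the restricted isometry property, *Comm. Pure Appl. Math.* 67: 1877–1904.

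Kressner, D. and Lam, H.Y. (2024), Randomized low-rank approximation of parameter-dependent matrices, *Numer. Linear Algebra Appl.* 31.

Naldi, S. (2018), Solving rank-constrained semidefinite programs in exact arithmetic, *J. Symbolic Computation* 85: 206–223.

Pataki, G. (1998), On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res.* 23: 339–358.

Pollack, R. and Roy, M.-F. (1993), On the number of cells defined by a set of polynomials, *C. R. Acad. Sci. Paris* 316: 573–577.

Ramana, M. (1993), *An Algorithmic Analysis of Multiquadratic and Semidefinite Programming Problems*. Ph.D. Thesis, Johns Hopkins University.

Stark, C.J. and Harrow, A.W. (2016), Compressibility of positive semidefinite factorizations and quantum models, *IEEE Trans. Information Theory* 62; arXiv:1412.7437.

Vershynin, R. (2018), *High-Dimensional Probability*. Cambridge: Cambridge University Press.
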